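\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Connected Solution Sets of Absolute Value Equations:
A Complete Characterization for Symmetric Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
It is an open problem to describe the matrices \(A\) for which the absolute
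value equation (AVE) \(Ax+|x|=b\) has a connected, possibly empty, solution
set for every \(b\). This paper solves the problem for symmetric matrices of
every order, with no boundedness, solvability, or \(P_0\) assumption. For
symmetric \(A\), the property is equivalent to contractibility of all nonempty
solution sets, and also to the existence of at most one solution for almost
every \(b\). It holds exactly when each irreducible block of \(A\) either has
no eigenvalue in \((-1,1)\) or is generated from a one-parameter family of
\(2\times2\) matrices by series and parallel splittings. For rational data,
this can be tested in polynomial time. The characterization covers the linear
complementarity problems that arise from quadratic programs, convex or not.
Without symmetry, the recognition problem is coNP-hard. For the generalized
equation \(Ax+B|x|=b\), it is \(\Pi_2^p\)-hard even when \(A\) is symmetric
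and \(B\) is nonnegative.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A matrix \(A\in\R^{n\times n}\) determines the mapping \(F_A(x)=Ax+|x|\), with
\(|x|\) taken entrywise. The subject of this paper is the set
\begin{equation}\label{eq:solution-set}
 \Sigma_A(b)=\{x\in\R^n:Ax+|x|=b\}
\end{equation}
of solutions of the absolute value equation (AVE). The AVE is equivalent to
the linear complementarity problem (LCP); see \cite{MM2006,CPS2009}.

Hlad\'ik \cite{Hladik2023} studied the matrix classes that correspond to
finiteness, boundedness, and convexity of \eqref{eq:solution-set}, and noted
that connectedness appears hard to characterize. Sengar, Kumar, and Deepmala
\cite{SKD2026} described connectedness for one right-hand side by a graph on
the orthants. They also showed that bounded solution sets are connected if the
associated LCP matrix is a \(P_0\)-matrix. They left open the characterization
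of the matrices whose solution sets are all connected.

For the LCP, this class was introduced by Cao and Ferris \cite{CF1996}, who
showed that it contains the column sufficient matrices and the
\(P_0\)-matrices of order two. Jones and Gowda \cite{JG1998} proved that its
members are fully semimonotone, and that a solution set of a \(P_0\)-matrix is
connected once it has a bounded component. Further sufficient conditions, for
nonnegative and for block triangular matrices, appear in
\cite{MPS2000,GMP2001}. When feasibility implies solvability, full
semimonotonicity forces the \(P_0\)-property. This was shown for symmetric
matrices in \cite{MP1995} and recently for all matrices in \cite{Stone2027}.
These results do not determine which matrices outside \(P_0\) have connected
solution sets.

Here the question is answered for symmetric \(A\). In this case the solutions
are the critical points of
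\(\frac12x^TAx+\frac12\sum_ix_i|x_i|-b^Tx\), and the optimality conditions of
every quadratic program can be put into this form. The following results are
proved.

\begin{enumerate}
\item For symmetric \(A\), all solution sets are connected if and only if each
irreducible block has no eigenvalue in \((-1,1)\) or is a series--parallel
matrix in the sense of Definition~\ref{def:sp}. The same matrices are
characterized by contractibility of the nonempty solution sets, and by the
existence of at most one solution for almost every \(b\)
(Theorem~\ref{thm:main}).

\item For rational symmetric \(A\), these properties can be decided in
polynomial time, without enumerating orthants
(Theorem~\ref{thm:recognition}).

\item For LCP matrices that become symmetric after changing the signs of some
rows, the necessary condition of Jones and Gowda is also sufficient. The
symmetric fully semimonotone matrices are listed explicitly
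(Theorem~\ref{thm:lcp}).

\item Recognition is coNP-hard for general \(A\), and \(\Pi_2^p\)-hard for
generalized equations with symmetric \(A\) and nonnegative \(B\)
(Section~\ref{sec:gave}).
\end{enumerate}

Section~\ref{sec:preliminaries} collects notation and a combinatorial tool.
Series--parallel matrices are introduced in Section~\ref{sec:sp}, and the
characterization is proved in Section~\ref{sec:main}.
Sections~\ref{sec:recognition} and~\ref{sec:lcp} treat recognition and
complementarity problems. The hardness results are in Section~\ref{sec:gave},
and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:preliminaries}

Inequalities between vectors or matrices are entrywise, and \(\|\cdot\|\) is
the Euclidean norm. We write \(e\) for the all-ones vector, \(e_i\) for the
unit vectors, \(D_v\) for the diagonal matrix with diagonal \(v\), and
\(x^\pm=\max\{\pm x,0\}\). The empty set counts as connected. The
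\emph{irreducible blocks} of a symmetric matrix are its principal submatrices
on the components of the graph with edges \(\{i,j\}\), \(a_{ij}\neq0\).

For \(s\in\{-1,1\}^n\), the mapping \(F_A\) agrees with \(A+D_s\) on the
orthant \(D_sx\geq0\). Hence \(\Sigma_A(b)\) meets each closed orthant in a
convex set. We shall also use the identities
\begin{equation}\label{eq:basic}
 F_A(x)=(A+I)x^+-(A-I)x^-,\qquad \Sigma_{-A}(b)=-\Sigma_A(b).
\end{equation}

The solution set of the LCP is
\[
 \SOL(M,q)=\{z\geq0: Mz+q\geq0,\ z^T(Mz+q)=0\}.
\]
The matrix \(M\) is \emph{fully semimonotone} if this set is a singleton
whenever \(q\) is interior to a full-dimensional complementary cone; see
\cite{CPS2009} for equivalent definitions. If \(A+I\) is nonsingular, then
\(x\mapsto x^-\) is a homeomorphism from \(\Sigma_A(b)\) onto
\begin{equation}\label{eq:cayley}
 \SOL\bigl((A+I)^{-1}(A-I),\,(A+I)^{-1}b\bigr);
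\end{equation}
see \cite[Proposition~3.1]{SKD2026}.

A matroid is \emph{series--parallel} if it arises from the two-element circuit
by series and parallel extensions. This class is closed under duality.

\begin{lemma}[Zaslavsky \cite{Zaslavsky1975}, Brylawski \cite{Brylawski1971}]
\label{lem:beta}
Let \(f_0,\ldots,f_m\), \(m\geq1\), be nonzero linear forms that span the dual
of a real vector space \(L\). If
\[
 \{x\in L:f_0(x)=1,\ f_1(x)\cdots f_m(x)\neq0\}
\]
has exactly one bounded component, then the matroid of \(f_0,\ldots,f_m\) is
series--parallel.
\end{lemma}

Indeed, the number of bounded components is Crapo's beta invariant by
\cite{Zaslavsky1975}, and a matroid on at least two elements with beta
invariant one is series--parallel by \cite{Brylawski1971}.

The following consequence is modelled on Duffin's theorem \cite{Duffin1965}
that a two-terminal network is series--parallel when the directions of its
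currents do not depend on its resistances.

\begin{lemma}\label{lem:pair}
Let \(u\in\R^m\) be positive, where \(m\geq2\), and let
\(u^\perp=E_+\oplus E_-\) be an orthogonal decomposition. Suppose that
\begin{equation}\label{eq:confluent}
 p\in u+E_+,\quad r\in u+E_-,\quad p_ir_i>0\ \text{ for all }i
 \qquad\Longrightarrow\qquad p>0.
\end{equation}
Then \(E_+\) or \(E_-\) contains a vector with exactly two nonzero entries.
\end{lemma}

\begin{proof}
On \(L=\R u\oplus E_+\), take \(f_0(x)=u^Tx/\|u\|^2\) and \(f_i(x)=x_i\).
These forms are nonzero at \(u\), and \(\{f_0=1\}=u+E_+\). The component
containing \(u\) is bounded, because \(x>0\) and \(u^Tx=\|u\|^2\) on it.

In any bounded component, \(\prod_i|x_i|\) attains its maximum at some point
\(p\). There the vector \(g=(1/p_1,\ldots,1/p_m)^T\) is orthogonal to \(E_+\).
Hence \(g\in\gamma u+E_-\), where \(\gamma\|u\|^2=p^Tg=m\). Applying
\eqref{eq:confluent} with \(r=g/\gamma\) gives \(p>0\). Thus there is exactly
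one bounded component, and the matroid \(\mathcal M\) of the forms is
series--parallel by Lemma~\ref{lem:beta}.

We claim that a series--parallel matroid \(\mathcal M\) with at least three
elements has a two-element circuit or cocircuit that avoids a prescribed
element \(0\). With three elements, all pairs are circuits or all pairs are
cocircuits. With more elements, the last extension creates a two-element
circuit or cocircuit, and we are done unless it has the form \(\{0,i\}\). By
duality, assume that it is a circuit. Then \(\mathcal M\setminus i\) is
series--parallel, so by induction it has a circuit or cocircuit \(\{j,k\}\)
avoiding \(0\). A circuit of \(\mathcal M\setminus i\) is a circuit of
\(\mathcal M\). If \(\{j,k\}\) is a cocircuit, then \(\{j,k\}\) or
\(\{i,j,k\}\) is a cocircuit of \(\mathcal M\). The second alternative is
impossible, since that set meets the circuit \(\{0,i\}\) in one element. This
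proves the claim.

A circuit \(\{j,k\}\) avoiding \(0\) gives a vector with support \(\{j,k\}\)
in \(L^\perp=E_-\). A cocircuit \(\{j,k\}\) avoiding \(0\) gives a vector of
\(L\) at which exactly \(f_j\) and \(f_k\) are nonzero, and this vector lies
in \(E_+\).
\end{proof}

\section{Series--parallel matrices}\label{sec:sp}

\begin{definition}\label{def:sp}
A \emph{seed} is a matrix
\[
 H=\begin{pmatrix}a&c\\c&a\end{pmatrix},\qquad a^2-c^2=1,\quad ac>0.
\]
Equivalently, \(H\) has the eigenvectors \((1,-1)^T\) and \((1,1)^T\), with
eigenvalues \(\mu\) and \(1/\mu\), where \(0<|\mu|<1\).

Let \(A'\) be symmetric of order \(n-1\), let \(\alpha,\beta>0\) satisfy
\(\alpha^2+\beta^2=1\), and let \(\varepsilon\in\{-1,1\}\). Put
\[
 R=(e_1,\ldots,e_{n-2},\ \alpha e_{n-1}+\beta e_n)\in\R^{n\times(n-1)},
 \qquad w=\beta e_{n-1}-\alpha e_n.
\]
The matrix
\begin{equation}\label{eq:splitting}
 A=RA'R^T+\varepsilon ww^T
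\end{equation}
is a \emph{splitting} of \(A'\). A \emph{series--parallel matrix} is a matrix
obtained from a seed by finitely many splittings and simultaneous permutations
of rows and columns.
\end{definition}

Note that \(R^TR=I\), \(RR^T+ww^T=I\), and \(AR=RA'\). If \(x_i^+\) and
\(x_i^-\) are read as the current and the voltage of an ideal diode, then a
splitting replaces one diode by two. They are in series for \(\varepsilon=1\)
and in parallel for \(\varepsilon=-1\).

\begin{lemma}\label{lem:splitting}
Let \(A\) be a splitting of \(A'\). For every \(b\) there is \(b'\) such that
\(\Sigma_A(b)\) is homotopy equivalent to \(\Sigma_{A'}(b')\). Moreover, for
every \(b'\), the linear map \(R^T\) is a surjective homotopy equivalence from
\(\Sigma_A(Rb')\) to \(\Sigma_{A'}(b')\).
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, we may negate \(A\) and \(A'\), and so assume
\(\varepsilon=1\). Then
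\[
 A+I=R(A'+I)R^T+2ww^T,\qquad A-I=R(A'-I)R^T.
\]
Hence \(F_A(x)=b\) is equivalent to the two equations
\begin{equation}\label{eq:split-system}
 2w^Tx^+=w^Tb,\qquad (A'+I)R^Tx^+-(A'-I)R^Tx^-=R^Tb.
\end{equation}
Interchanging the last two coordinates if necessary, assume \(w^Tb\geq0\), and
put \(p=\frac{w^Tb}{2\beta}e_{n-1}\). The first equation says that
\[
 (x_{n-1}^+,x_n^+)=(p_{n-1},0)+t(\alpha,\beta)\qquad\text{for some }t\geq0.
\]
If \(t>0\), then \(x_{n-1}^-=x_n^-=0\). Therefore \(\pi(x)=R^T(x-p)\) has
positive part \(R^T(x^+-p)\) and negative part \(R^Tx^-\). Given the first
equation in \eqref{eq:split-system}, the second one thus says that
\[
 \pi(x)\in\Sigma_{A'}(b'),\qquad b'=R^Tb-(A'+I)R^Tp.
\]
For \(\xi\in\Sigma_{A'}(b')\), define
\[
 \sigma(\xi)=\bigl(\xi_1,\ldots,\xi_{n-2},\ p_{n-1}+\alpha\xi_{n-1}^+,\
 \beta\xi_{n-1}^+-\xi_{n-1}^-/\beta\bigr)^T.
\]
This vector satisfies the first equation, and \(\pi(\sigma(\xi))=\xi\). So
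\(\sigma\) is a continuous right inverse of
\(\pi:\Sigma_A(b)\to\Sigma_{A'}(b')\). The solutions \(x\) and
\(\sigma(\pi(x))\) have the same positive part. They lie in a common closed
orthant, so the segment between them stays in \(\Sigma_A(b)\). Hence \(\pi\)
is a homotopy equivalence. Finally, \(b=Rb'\) gives \(p=0\) and \(\pi=R^T\).
\end{proof}

\begin{proposition}\label{prop:sp}
Let \(A\) be a series--parallel matrix. Then every \(\Sigma_A(b)\) is empty or
contractible. Some \(\Sigma_A(b)\) is empty, and \(\Sigma_A(0)\) is unbounded
and not convex. Moreover, \(A^2-I\) is entrywise positive.
\end{proposition}

\begin{proof}
For a seed \(H\), the LCP in \eqref{eq:cayley} has the matrix
\begin{equation}\label{eq:seed-lcp}
 m\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
 m=\frac{1-\mu}{1+\mu}\in(0,1)\cup(1,\infty).
\end{equation}
If \(q_1>0\), then every solution has \(z_1=0\). If \(q_1<0\), then \(z_2>0\),
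and so \(z_1=-q_2/m\). In both cases the admissible values of \(z_2\) form the
empty set, a point, or a half-line. The case \(q_2\neq0\) is symmetric. There
is no solution when \(q_1q_2<0\). For \(q=0\), the solution set consists of
the two nonnegative half-axes. Thus \(\Sigma_H(0)\) is the union of the rays
through \((-1,m)^T\) and \((m,-1)^T\). It is contractible, and it is not
convex because \(m\neq1\).

All assertions about solution sets now pass to \(A\) by
Lemma~\ref{lem:splitting}. The entries of \(H^2-I\) are \(2c^2\) and \(2ac\),
and a splitting satisfies \(A^2-I=R(A'^2-I)R^T\). This proves the last
assertion.
\end{proof}

\begin{example}\label{ex:three}
Splitting the seed with \(a=5/4\) and \(c=3/4\), using
\((\alpha,\beta)=(3/5,4/5)\) and \(\varepsilon=1\), gives
\[
 A=\frac1{100}\begin{pmatrix}125&45&60\\45&109&12\\60&12&116\end{pmatrix},
 \qquad
 (A+I)^{-1}(A-I)=\frac1{15}\begin{pmatrix}0&3&4\\3&0&0\\4&0&0\end{pmatrix}.
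\]
The set \(\Sigma_A(0)\) consists of a ray and a planar sector that meet at the
origin. All solution sets are connected, although the LCP matrix has negative
principal minors.
\end{example}

\section{Connectedness for symmetric matrices}\label{sec:main}

For symmetric \(A\), the AVE is uniquely solvable for every \(b\) exactly when
no eigenvalue lies in \([-1,1]\); see \cite{Hladik2023}. The next theorem shows
that connectedness allows the endpoints of this interval, and that
series--parallel blocks are the only other possibility.

\begin{theorem}\label{thm:main}
For a symmetric matrix \(A\in\R^{n\times n}\), the following conditions are
equivalent.
\begin{enumerate}
\item\label{it:connected} The set \(\Sigma_A(b)\) is connected for every \(b\).
\item\label{it:contractible} The set \(\Sigma_A(b)\) is empty or contractible
for every \(b\).
\item\label{it:generic} The set \(\Sigma_A(b)\) has at most one element for
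almost every \(b\).
\item\label{it:value} For every \(b\), the function \(x\mapsto b^Tx\) is
constant on \(\Sigma_A(b)\).
\item\label{it:structure} Each irreducible block of \(A\) either has no
eigenvalue in \((-1,1)\) or is a series--parallel matrix.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. For \(x,x'\in\Sigma_A(b)\), let
\(C(x,x')=\{i:x_ix_i'<0\}\). Symmetry of \(A\) gives
\begin{equation}\label{eq:gap}
 b^T(x-x')=F_A(x')^Tx-F_A(x)^Tx'=|x'|^Tx-|x|^Tx'
 =2\sum_{i\in C(x,x')}\sgn(x_i)\,|x_ix_i'|.
\end{equation}
In particular, \(b^Tx\) is constant on the solutions in one orthant. This
corresponds to the familiar fact that a quadratic program has finitely many
stationary values \cite{LT1992}.

\begin{lemma}\label{lem:generic}
Let \(A\) be symmetric. If condition~\ref{it:value} fails, then
\(\Sigma_A(b)\) has at least two elements for all \(b\) in a nonempty open
set.
\end{lemma}

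\begin{proof}
Among all \(b\) and all \(x,x'\in\Sigma_A(b)\) with \(b^Tx\neq b^Tx'\), choose
a pair for which \(C=C(x,x')\) has the least cardinality. By \eqref{eq:gap},
\(C\neq\varnothing\). Choose sign vectors \(s,s'\) that agree outside \(C\)
and satisfy \(D_sx\geq0\), \(D_{s'}x'\geq0\). Put
\(p=\sum_{i\notin C}s_ie_i\). For every \(\lambda\geq0\), the vectors
\(x+\lambda p\) and \(x'+\lambda p\) solve the AVE with right-hand side
\(b_\lambda=b+\lambda F_A(p)\), and they give the same nonzero value in
\eqref{eq:gap}.

Let \(\xi\in\ker(A+D_s)\). Since \(b_\lambda\) lies in the range of the
symmetric matrix \(A+D_s\), we have \(b_\lambda^T\xi=0\). Suppose that \(\xi\)
does not vanish on \(C\). Take \(t\) of least modulus such that \(x+t\xi\) has
a zero entry in \(C\). For large \(\lambda\), the vector \(x+t\xi+\lambda p\)
lies in the orthant of \(s\), and hence in \(\Sigma_A(b_\lambda)\). Together
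with \(x'+\lambda p\), it contradicts the minimality of \(C\). So every vector
in \(\ker(A+D_s)\) vanishes on \(C\), and the same holds for
\(\ker(A+D_{s'})\). The two kernels are therefore one space \(\mathcal N\).

Choose an index set \(T\), possibly empty, such that the restriction map
\(\mathcal N\to\R^T\) is bijective. Then \(T\cap C=\varnothing\). Take
\(\xi\in\mathcal N\) with \((x+\xi)_T=x'_T\). For large \(\lambda\), the
solutions \(x+\xi+\lambda p\) and \(x'+\lambda p\) lie in the open orthants of
\(s\) and \(s'\), and they agree on \(T\). Negating their entries in \(T\)
changes both values of \(F_A\) by the same vector. We obtain two solutions of
one AVE in distinct open orthants, with sign vectors \(\hat s\) and
\(\hat s'\).

If \((A+D_{\hat s})\zeta=0\), then every \(\eta\in\mathcal N\) satisfies
\[
 0=\eta^T(A+D_{\hat s})\zeta=-2\sum_{i\in T}s_i\eta_i\zeta_i.
\]
Thus \(\zeta_T=0\). It follows that \(\zeta\in\mathcal N\), and hence
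\(\zeta=0\). So \(A+D_{\hat s}\) is nonsingular, and likewise
\(A+D_{\hat s'}\). Both solutions therefore persist under all small changes of
the right-hand side.
\end{proof}

Call \(d\in\R^n\) a \emph{strict vector} of \(A\) if \(|Ad|<|d|\). A strict
vector has no zero entry.

\begin{definition}
A symmetric matrix \(A\) is \emph{polarized} by \(s\in\{-1,1\}^n\) if
\(AD_sA=D_s\), the matrix \(A\) has an eigenvalue in \((-1,1)\) and a strict
vector, and every strict vector has sign vector \(s\) or \(-s\).
\end{definition}

\begin{lemma}\label{lem:polarized}
An irreducible symmetric matrix that satisfies condition~\ref{it:value} and
has an eigenvalue in \((-1,1)\) is polarized.
\end{lemma}

\begin{proof}
We first find a strict vector. The polynomial \(f(\delta)=\det(A+D_\delta)\)
has degree one in each variable, and \(\delta_1\cdots\delta_n\) has
coefficient one. In a nontrivial factorization of \(f\) over \(\mathbb C\),
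the two factors would involve complementary nonempty sets of variables. Let
\(\delta_i\) and \(\delta_j\) belong to different factors. Comparing the
coefficients of the monomials that omit \(\delta_i\), \(\delta_j\), or both
gives \(a_{ii}a_{jj}-a_{ij}^2=a_{ii}a_{jj}\). So \(a_{ij}=0\) for all such
pairs, contrary to the irreducibility of \(A\). Thus \(f\) is irreducible.

The derivative \(\partial_if\) is nonzero and has smaller degree than \(f\).
Hence the real algebraic set \(Z_i=\{f=\partial_if=0\}\) has dimension at most
\(n-2\), and there are arbitrarily small \(\delta\) outside
\(\bigcup_i(Z_i+\R e)\). For sufficiently small such \(\delta\), the matrix
\(A+D_\delta\) has an eigenvalue \(t\) with \(|t-\delta_i|<1\) for all \(i\).
Let \(d\) be an eigenvector for \(t\). If \(d_i=0\), then the principal minor
of \(A+D_\delta-tI\) that omits \(i\) vanishes, so \(\delta-te\in Z_i\). This
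was excluded. Since \((Ad)_i=(t-\delta_i)d_i\), the vector \(d\) is strict.

Now let \(d\) be any strict vector, with sign vector \(s\). As in the usual
proof that unique solvability of an LCP requires a \(P\)-matrix, put
\[
 x=\tfrac12D_s(|d|-Ad),\qquad x'=-\tfrac12D_s(|d|+Ad).
\]
Then \(x-x'=d\) and \(|x|-|x'|=-Ad\), so \(F_A(x)=F_A(x')\). By
condition~\ref{it:value} and \eqref{eq:gap},
\[
 0=\sum_is_i\bigl(d_i^2-(Ad)_i^2\bigr)=d^T(D_s-AD_sA)d.
\]
The strict vectors with sign vector \(s\) form a nonempty open set. Hence
\(AD_sA=D_s\), that is, \(A^{-1}=D_sAD_s\). If \(s'\) is the sign vector of
another strict vector, then \(D_sAD_s=D_{s'}AD_{s'}\). So \(D_sD_{s'}\)
commutes with \(A\), and irreducibility gives \(s'=\pm s\).
\end{proof}

\begin{lemma}\label{lem:reduction}
Every polarized matrix is a series--parallel matrix.
\end{lemma}

\begin{proof}
Let \(A\) be polarized by \(s\), and let \(d^*\) be a strict vector. Let \(d\)
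be an eigenvector with eigenvalue \(\mu\in(-1,1)\). For small \(\tau>0\), both
vectors \(d\pm\tau d^*\) are strict. Their signs agree on the support of \(d\)
and are opposite outside it. Hence \(d\) has no zero entry, and its sign
vector is \(\pm s\). Two such vectors cannot be orthogonal. So \(\mu\) is the
only eigenvalue in \((-1,1)\), and it is simple. Normalize \(d\) so that
\(u=D_sd>0\).

Since \(AD_s=D_sA^{-1}\), the matrix \(D_s\) maps the eigenspace of any
eigenvalue \(\lambda\) onto that of \(1/\lambda\). This gives an orthogonal
decomposition
\[
 \R^n=\R d\oplus\R u\oplus\ker(A-I)\oplus\ker(A+I),\qquad Au=u/\mu,
\]
in which both kernels are invariant under \(D_s\). Because \(u^Td=0\), both
signs occur in \(s\), so \(n\geq2\). If \(n=2\), then \(u^Td=0\) makes \(d\) a
multiple of \((1,-1)^T\), and \(A\) is a seed.

Let \(n\geq3\), and argue by induction on \(n\). Replacing \((s,d)\) by
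\((-s,-d)\) if necessary, assume that \(N=\{i:s_i=1\}\) has at least two
elements. Regard \(\R^N\) as a coordinate subspace of \(\R^n\), and put
\(E_\pm=\ker(A\mp I)\cap\R^N\). Then
\[
 \R^N=\R u_N\oplus E_+\oplus E_-,\qquad u_N=\tfrac12(u+d).
\]
We verify \eqref{eq:confluent} in \(\R^N\). Let \(v_\pm\in E_\pm\) be such
that \(u_N+v_+\) and \(u_N+v_-\) have the same nonzero signs on \(N\). Define
\[
 \tilde d=d+\tfrac{1+\mu}2\,v_++\tfrac{1-\mu}2\,v_-.
\]
Then
\[
 \tilde d+A\tilde d=(1+\mu)(d+v_+),\qquad
 \tilde d-A\tilde d=(1-\mu)(d+v_-).
\]
These two vectors have the same nonzero signs in all \(n\) coordinates. Hence
\(\tilde d\) is strict and has those signs too. It is negative on the nonempty
complement of \(N\), so its sign vector is \(s\). Thus \(u_N+v_+\) is positive
on \(N\), as required.

By Lemma~\ref{lem:pair}, there is a unit vector \(w\) with two nonzero
entries, both in \(N\), such that \(Aw=\varepsilon w\) for some
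\(\varepsilon=\pm1\). Since \(w^Tu=0\), the two entries have opposite signs.
After a permutation, \(w=\beta e_{n-1}-\alpha e_n\) with \(\alpha,\beta>0\).
Take \(R\) as in Definition~\ref{def:sp}, and put \(A'=R^TAR\). Then
\eqref{eq:splitting} holds.

It remains to show that \(A'\) is polarized by
\(s'=(s_1,\ldots,s_{n-1})^T\). The relations \(AR=RA'\) and \(D_sR=RD_{s'}\)
give \(A'D_{s'}A'=D_{s'}\). Each row of \(R\) has exactly one nonzero entry,
which is positive. Therefore \(d'\) is strict for \(A'\) if and only if
\(Rd'\) is strict for \(A\), and then \(d'\) has sign vector \(\pm s'\).
Finally, \(R^Td\) is a strict eigenvector of \(A'\) with eigenvalue \(\mu\).
By induction \(A'\) is series--parallel, and so is \(A\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly \ref{it:contractible} implies \ref{it:connected}. If \(b\) lies
outside the ranges of the singular matrices \(A+D_s\), then \(\Sigma_A(b)\) is
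finite. Hence \ref{it:connected} implies \ref{it:generic}. By
Lemma~\ref{lem:generic}, \ref{it:generic} implies \ref{it:value}.

Condition~\ref{it:value} passes to each irreducible block, since solutions and
right-hand sides can be extended by zeros. So \ref{it:value} implies
\ref{it:structure} by Lemmas~\ref{lem:polarized} and~\ref{lem:reduction}.

Assume \ref{it:structure}. A solution set of \(A\) is a product of solution
sets of its blocks, so we may suppose that \(A\) is irreducible. The
series--parallel case is Proposition~\ref{prop:sp}. If \(A\) has no eigenvalue
in \((-1,1)\), then any two solutions satisfy
\[
 \|x-x'\|\leq\|A(x-x')\|=\bigl\||x|-|x'|\bigr\|.
\]
This forces \(x_ix_i'\geq0\) for all \(i\). Thus \(\Sigma_A(b)\) lies in one
closed orthant and is convex. Hence \ref{it:contractible} holds.
\end{proof}

\begin{corollary}\label{cor:convex}
Let \(A\) be symmetric with all solution sets connected. If all solution sets
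are bounded, or if all are nonempty, then all are convex.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:sp}, either hypothesis excludes series--parallel
blocks. The remaining blocks have convex solution sets, as shown above.
\end{proof}

\begin{remark}
Symmetry cannot be dropped from the implication from \ref{it:generic} to
\ref{it:connected}. In LCP form, take
\[
 M=\begin{pmatrix}0&0&0\\1&1&0\\1&2&0\end{pmatrix}.
\]
Forward substitution shows that almost every \(q\) gives at most one solution.
For \(q=(0,-2,-3)^T\), the first coordinates of the solutions fill
\([0,1]\cup[3,\infty)\).
\end{remark}

\section{Recognition in polynomial time}\label{sec:recognition}

\begin{theorem}\label{thm:recognition}
For a rational symmetric matrix \(A\), the conditions of
Theorem~\ref{thm:main} can be decided in polynomial time.
\end{theorem}

\begin{proof}
It suffices to test condition~\ref{it:structure} for irreducible \(A\). Accept
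if \(A^2-I\) is positive semidefinite, which is decided by Gaussian
elimination. Otherwise \(A\) has an eigenvalue in \((-1,1)\), and we must
decide whether it is series--parallel. By Proposition~\ref{prop:sp}, we may
reject unless \(A^2-I\) is entrywise positive.

Put \(h=(A^2-I)e>0\), and let \(h_P\) be \(h\) with its entries outside an
index set \(P\) replaced by zero. Start from the partition \(\mathcal P\) of
\(\{1,\ldots,n\}\) into singletons. While there are more than two classes,
look for distinct classes \(P,Q\) such that
\begin{equation}\label{eq:merge}
 w=\frac{h_P}{\|h_P\|^2}-\frac{h_Q}{\|h_Q\|^2}
 \qquad\text{satisfies}\qquad Aw=w\ \text{ or }\ Aw=-w.
\end{equation}
Merge one such pair, and reject if there is none. When two classes \(P,Q\)
remain, put \(a=h_P^TAh_P/\|h_P\|^2\) and accept exactly when
\begin{equation}\label{eq:final-test}
 a=\frac{h_Q^TAh_Q}{\|h_Q\|^2},\qquad
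 a^2-\frac{(h_P^TAh_Q)^2}{\|h_P\|^2\|h_Q\|^2}=1,\qquad a\,h_P^TAh_Q>0.
\end{equation}
All these quantities are rational and are computed directly from \(A\) and
\(h\). So the running time is polynomial.

To prove correctness, let \(R_{\mathcal P}\) have the columns
\(h_P/\|h_P\|\), \(P\in\mathcal P\), and put
\(A_{\mathcal P}=R_{\mathcal P}^TAR_{\mathcal P}\). A merge replaces the range
of \(R_{\mathcal P}\) by its intersection with \(w^\perp\). Hence this range
remains invariant under \(A\), and up to permutation the old matrix
\(A_{\mathcal P}\) is a splitting of the new one. Test \eqref{eq:final-test}
says that the last matrix is a seed. Thus a matrix that passes it is
series--parallel.

Conversely, let \(A\) be series--parallel. Every \(A_{\mathcal P}\) reached by
the algorithm has an eigenvalue in \((-1,1)\), and its solution sets are
connected by Lemma~\ref{lem:splitting}. It is irreducible because
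\(A_{\mathcal P}^2-I=R_{\mathcal P}^T(A^2-I)R_{\mathcal P}\) is entrywise
positive. By Theorem~\ref{thm:main}, it is series--parallel. If its order
exceeds two, it has an eigenvector for \(\pm1\) with two nonzero entries. The
image of this vector under \(R_{\mathcal P}\) lies in \(\ker(A^2-I)\), so it
is orthogonal to \(h\). It is therefore a multiple of a vector \(w\) as in
\eqref{eq:merge}. Hence merging continues until a seed is reached, whichever
pairs are chosen.
\end{proof}

\section{Complementarity problems and quadratic programs}\label{sec:lcp}

Let \(J\) be a diagonal matrix with diagonal entries \(\pm1\), let \(JM\) be
symmetric, and put
\[
 \theta_q(z)=\tfrac12z^TJMz+z^TJq.
\]
The main example is the quadratic program
\(\min\{\frac12v^TQv+c^Tv: Cv\geq f,\ v\geq0\}\), where \(Q\) is any symmetric
matrix. Its Karush--Kuhn--Tucker pairs form \(\SOL(M,q)\) for
\[
 M=\begin{pmatrix}Q&-C^T\\C&0\end{pmatrix},\qquad
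 q=\begin{pmatrix}c\\-f\end{pmatrix},\qquad
 J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},
\]
and \(\theta_q\) equals the objective value at each such pair.

\begin{theorem}\label{thm:lcp}
If \(JM\) is symmetric, then the following conditions are equivalent.
\begin{enumerate}
\item The set \(\SOL(M,q)\) is connected for every \(q\).
\item The set \(\SOL(M,q)\) is empty or contractible for every \(q\).
\item The matrix \(M\) is fully semimonotone.
\item For every \(q\), the function \(\theta_q\) is constant on \(\SOL(M,q)\).
\end{enumerate}
Given \(J\) and a rational \(M\), they can be decided in polynomial time. If
\(M\) itself is symmetric, they hold exactly when each irreducible block of
\(M\) is positive semidefinite or, up to a simultaneous permutation, has the
form
\begin{equation}\label{eq:bipartite}
 \begin{pmatrix}0&uv^T\\vu^T&0\end{pmatrix},\qquad u>0,\quad v>0.
\end{equation}
\end{theorem}

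\begin{proof}
After multiplying \(M\) and \(q\) by one of \(1,\ldots,n+1\), we may assume
that \(I-M\) is nonsingular. Since \(M^T=JMJ\), the matrix
\[
 A=(I-M)^{-1}(I+M)J
\]
is symmetric. With \(w=Mz+q\), the substitution \(x=J(w-z)\), \(|x|=w+z\), is
a homeomorphism from \(\SOL(M,q)\) onto \(\Sigma_A(b)\), where
\(b=2(I-M)^{-1}q\). At a solution, \(z^TJw=0\), and so
\(\theta_q(z)=\frac12z^TJq\). For two solutions, \eqref{eq:gap} then gives
\[
 \theta_q(z)-\theta_q(z')=\tfrac12\bigl(z^TJw'-z'^TJw\bigr)
 =-\tfrac14b^T(x-x').
\]
By Theorem~\ref{thm:main}, the first, second, and fourth conditions are all
equivalent to the existence of at most one solution for almost every \(q\).
Full semimonotonicity implies the latter property. Conversely, if \(q\) is
interior to a full-dimensional complementary cone, then the corresponding
solution is isolated, so connectedness makes it unique. Polynomial
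decidability follows from Theorem~\ref{thm:recognition}.

Now let \(J=I\). Then \(A+I=2(I-M)^{-1}\) is nonsingular and
\(M=(A+I)^{-1}(A-I)\). So the irreducible blocks of \(A\) and \(M\) have the
same index sets. A block of \(A\) has no eigenvalue in \((-1,1)\) exactly when
the corresponding block of \(M\) is positive semidefinite. In a
series--parallel block, only splittings with \(\varepsilon=1\) can occur,
because \(-1\) is not an eigenvalue of \(A\). Such a splitting replaces the
LCP matrix \(M'\) by \(RM'R^T\). Starting from \eqref{eq:seed-lcp}, these
operations generate exactly the matrices \eqref{eq:bipartite} with
\(\|u\|\|v\|\neq1\). This last condition holds automatically, since \(I-M\) is
nonsingular.
\end{proof}

\section{Nonsymmetric and generalized absolute value equations}\label{sec:gave}

A polynomial test for all matrices would imply \(\mathrm{P}=\mathrm{NP}\).
This follows quickly from Coxson's theorem \cite{Coxson1994} that recognizing
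\(P\)-matrices is coNP-complete.

\begin{proposition}\label{prop:conp}
It is coNP-hard to decide whether a rational matrix \(A\) has
\(\Sigma_A(b)\) connected for every \(b\).
\end{proposition}

\begin{proof}
Let \(M\) be an integer matrix with entries of modulus at most an integer
\(k\geq1\). Put \(M'=M-I/K\), where \(K=2^{n+1}n!\,k^n\). Corresponding
principal minors of \(M\) and \(M'\) differ by less than one, and adding
\(I/K\) preserves the \(P\)-property. So \(M\) is a \(P\)-matrix if and only
if \(M'\) is. Rational eigenvalues of integer matrices are integers. Hence
\(I-M'\) is nonsingular and no principal minor of \(M'\) vanishes. The sets
\(\SOL(M',q)\) are therefore finite. They are all connected exactly when each
has at most one element, that is, when \(M'\) is a \(P\)-matrix
\cite[Theorem~3.3.7 and its proof]{CPS2009}. Take \(A=(I-M')^{-1}(I+M')\).
\end{proof}

In \cite{SKD2026}, the inverse-nonnegativity theorem was carried over to the
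generalized absolute value equation (GAVE) \(Ax+B|x|=b\) with \(B\geq0\). For
connectedness, the GAVE behaves differently.

\begin{theorem}\label{thm:gave}
Given a symmetric integer matrix \(A\) and a matrix
\(B\in\{0,1\}^{n\times n}\), it is \(\Pi_2^p\)-hard to decide whether
\(Ax+B|x|=b\) has a connected solution set for every \(b\).
\end{theorem}

\begin{proof}
We reduce from the \(\Pi_2^p\)-complete problem \cite{Stockmeyer1976} of
deciding a sentence
\(\forall p_1\cdots\forall p_k\,\exists r_1\cdots\exists r_l\,\varphi\), where
\(\varphi\) is a nonempty conjunction of clauses. Introduce real unknowns
\(y_i,\bar y_i\) for \(i\leq k\), unknowns \(t_j\) for \(j\leq l\), one
unknown \(u\), and an unknown \(w_C\) for each clause \(C\). To the literals
assign the quantities
\[
 z(p_i)=y_i^-,\qquad z(\neg p_i)=\bar y_i^-,\qquad
 z(r_j)=t_j^+,\qquad z(\neg r_j)=t_j^-.
\]
Consider the system
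\begin{equation}\label{eq:reduction}
 \bar y_i^+-y_i^+=b_i\quad(i\leq k),\qquad
 |u|+\sum_{\ell\in C}z(\ell)-w_C^+=b_C\quad(C\in\varphi).
\end{equation}

Let \(L\) be the set of \(\xi=(y,\bar y,t)\) that satisfy the first group of
equations. The \(i\)th equation defines the graph of a continuous function on
\(\R\) if \(b_i\neq0\), and a cone if \(b_i=0\). So \(L\) is nonempty and
connected. Put
\[
 h(\xi)=\max_C\Bigl(b_C-\sum_{\ell\in C}z(\ell)\Bigr).
\]
Moving each \(w_C\) linearly to \(w_C^+\) is a deformation retraction of the
solution set of \eqref{eq:reduction} onto a copy of
\(\{(\xi,u)\in L\times\R:|u|\geq h(\xi)\}\). This set is the union of the two
closed, nonempty, connected sets given by \(\pm u\geq\max\{h(\xi),0\}\). It is
therefore connected exactly when \(h(\xi)\leq0\) for some \(\xi\in L\).

Suppose that the sentence is true, and let \(b\) be arbitrary. Make \(p_i\)
true exactly when \(b_i\geq0\), and extend this to an assignment satisfying
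\(\varphi\). For \(\lambda>0\), take \((y_i,\bar y_i)=(-\lambda,b_i)\) if
\(b_i\geq0\), and \((y_i,\bar y_i)=(-b_i,-\lambda)\) otherwise. Take
\(t_j=\lambda\) if \(r_j\) is true, and \(t_j=-\lambda\) otherwise. Then
\(\xi\in L\), and \(z(\ell)=\lambda\) for every true literal. Hence
\(h(\xi)\leq0\) for large \(\lambda\).

Suppose instead that some assignment of the \(p_i\) has no satisfying
extension. Put \(b_i=1\) for true \(p_i\), \(b_i=-1\) for false \(p_i\), and
\(b_C=1\). On \(L\), the quantity \(z\) vanishes for every false literal of a
variable \(p_i\). If \(h(\xi)\leq0\), then making \(r_j\) true exactly when
\(t_j>0\) would satisfy every clause. So the solution set is disconnected.

It remains to obtain the stated form. Multiplied by two, \eqref{eq:reduction}
is a rectangular system \(A_0x+B_0|x|=b^0\) with integer matrices. Define
\[
 A_1=\begin{pmatrix}A_0&B_0\\0&-I\end{pmatrix},\quad
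 B_1=\begin{pmatrix}0&0\\I&0\end{pmatrix},\quad
 A=\begin{pmatrix}0&A_1\\A_1^T&0\end{pmatrix},\quad
 B=\begin{pmatrix}0&B_1\\0&0\end{pmatrix}.
\]
The solution set of \((A_1,B_1)\) with right-hand side \((b',b'')\) is
homeomorphic to that of \((A_0,B_0)\) with \(b^0=b'+B_0b''\). The solution
sets of \((A,B)\) are the products of these sets with the sets
\(\{\eta:A_1^T\eta=c\}\), which are affine or empty, and are nonempty for
\(c=0\). Hence all solution sets of \((A,B)\) are connected exactly when the
sentence is true.
\end{proof}

\begin{remark}
Many criteria in this area require a polynomial-time test to hold for all sign
vectors or all principal submatrices. Such a criterion defines a problem in
coNP. By Theorem~\ref{thm:gave}, connectedness of all GAVE solution sets has
no criterion of this kind unless the polynomial hierarchy collapses.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

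For symmetric matrices, the connectedness problem of
\cite{Hladik2023,SKD2026} has been solved by an explicit description that can
be checked in polynomial time for rational data. Apart from blocks with convex
solution sets, only series--parallel blocks occur. In this setting, having at
most one solution for almost every right-hand side already makes every
nonempty solution set contractible. The same description settles the
corresponding question for the optimality conditions of quadratic programs.
For nonsymmetric \(A\), only coNP-hardness has been shown here. This paper
does not give a structural characterization in that case, nor does it decide
whether connectedness of all solution sets still forces their contractibility.

\end{document}
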